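# The exact trade-off between worst-case and drift-free error for deterministic sketches of frequent directions type

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent directions (FD) and its parameterized variants, α-FD and β-FD, summarize a stream of $d$-dimensional rows in $l<d$ rows. The variants weaken the worst-case covariance bound from $\|A\|_F^2/l$ to $\|A\|_F^2/g$ in order to do better on data without drift. We determine how much can be gained in this way by any deterministic algorithm that holds $l$ rows and uses them only through inner products and linear combinations. Consider Gaussian streams with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $1\le p<l$. Among algorithms that never overestimate, the optimal ratio of the long-run error per row to $\lambda_{p+1}$ is
$$\max\Big\{1,\ \frac{(p+g-l)(d-p)}{p(l-p)}\Big\}.$$
A ratio independent of $d$ is therefore possible exactly when $p+g\le l$, and this threshold persists if overestimates are allowed. Under the stronger guarantee from which the bounds of the FD family are derived, we find the optimal long-run error for each individual covariance. That lower bound holds on every drift-free stream, and a single algorithm comes within a factor $1+\varepsilon$ of it, almost surely, on all nonsingular Gaussian streams.

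**Keywords** Matrix sketching · Streaming data · Frequent directions · Concept drift · Lower bounds

## 1 Introduction

A sketch of a matrix $A$ is a small matrix $B$ for which $B^TB$ is close to $A^TA$. When rows arrive one at a time, the iterative singular value decomposition (iSVD) makes room for each row by deleting the smallest singular value. It often works well, but it can fail badly after a sudden drift. FD (Liberty 2013) reduces all $l$ singular values. It has a guarantee on every input, but it is often less accurate on ordinary data.

Two algorithms lie between these. α-FD (Ghashami et al. 2014) reduces only a fraction of the singular values. β-FD (Francis and Raimond 2018) reduces them by exponentially increasing amounts. In their experiments, Francis and Raimond found that raising β helps on data with little or no drift and hurts on data with sudden drift.

This work asks whether such a trade-off is forced, and how far a better reduction rule could move it. The rules considered may be nonlinear, may depend on the whole history, and need not use the SVD.

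### 1.1 Data without drift

Let $a_1,a_2,\ldots\in\mathbb R^d$ be the stream, and let $A_n$ hold its first $n$ rows. We measure drift by comparing windows of the stream with a fixed matrix $\Sigma\neq0$. With $X=\frac1w\sum_{i=s+1}^{s+w}a_ia_i^T-\Sigma$, put
$$\operatorname{dev}(s,w)=|\operatorname{tr}X|+\|X\|_2,\qquad D(w)=\limsup_{n\to\infty}\frac1n\sum_{0\le s<n}\operatorname{dev}(s,w).$$
The stream is *drift-free with covariance* $\Sigma$ if $A_n^TA_n/n\to\Sigma$ and $D(w)\to0$ as $w\to\infty$. By the ergodic theorem, this holds almost surely for stationary ergodic streams with finite, nonzero second moment.

A *Gaussian stream* has independent $N(0,\Sigma)$ rows with $\Sigma$ positive definite. For such a stream, almost surely,
$$D(w)\le2\sqrt{\mathbb E|a_1|^4/w}\le4\operatorname{tr}\Sigma/\sqrt w.\tag{1}$$

### 1.2 Overview of results and scope

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $g$ be the constant in the worst-case guarantee. The contributions are as follows.

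- Under the guarantee that Francis and Raimond prove for β-FD (their Claims 1–3), the long-run error per row on every drift-free stream is at least
$$e^*(\Sigma)=\min_{0\le p<l}\ \max\Big\{\lambda_{p+1},\ \frac{(p+g-l)_+}{p(l-p)}\sum_{i>p}\lambda_i\Big\},\tag{2}$$
where the second term is $0$ for $p=0$ (Theorem 1).
- One algorithm with this guarantee attains $(1+\varepsilon)e^*(\Sigma)$ almost surely on every Gaussian stream (Theorem 2).
- Under the bound $\|A\|_F^2/g$ alone, we find the exact optimal ratio to $\lambda_{p+1}$ on Gaussian streams for algorithms that never overestimate (Theorem 3). If $p+g>l$, the ratio grows at least linearly in $d$ even when overestimates are allowed (Theorem 4).
- For $2\le p\le l-g$, the ratio of β-FD grows at least linearly in $d$, while the optimum is $1$ (Sect. 5).

The lower bounds concern the deterministic $l$-row algorithms of Sect. 2.1. The algorithm of Theorem 2 serves to show that the bounds are exact. It uses exact arithmetic, and we prove no rate of convergence for it.

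Section 2 gives the model and the related works. Section 3 describes the algorithm, and Sect. 4 proves the four theorems. Section 5 makes the comparison with β-FD, and Sect. 6 concludes.

## 2 Preliminaries

This section fixes the notation and explains what earlier work leaves open.

### 2.1 Notations used

Throughout, $2\le l<d$ and $1\le g\le l$. The Euclidean norm is $|\cdot|$, all projectors are orthogonal, and $\sigma_p$ denotes the $p$th largest singular value.

An *$l$-row algorithm* is deterministic and stores $l-1$ vectors, initially zero. When a row arrives, the algorithm sees the Gram matrix of the stored vectors and the new row. It then replaces the stored vectors by linear combinations of these $l$ vectors. The rows of its sketch $B_n$ are linear combinations of the stored vectors. All coefficients may be arbitrary functions of $d$ and of the Gram matrices seen so far. Time and scalar memory are unrestricted.

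Write
$$E_n=A_n^TA_n-B_n^TB_n,\qquad \operatorname{err}=\limsup_{n\to\infty}\|E_n\|_2/n.$$
We consider three increasingly strong guarantees. Each is required on every finite input with $d$ columns.

- **(G1)** $\|E\|_2\le\|A\|_F^2/g$.
- **(G2)** $E\succeq0$ and $\|E\|_2\le\|A\|_F^2/g$.
- **(G3)** $E\succeq0$ and $\|E\|_2\le\operatorname{tr}E/g$.

For $1\le p<l$, the *$p$-ratio* of an algorithm is the least $C\le\infty$ such that $\operatorname{err}\le C\lambda_{p+1}$ almost surely on every Gaussian stream. It compares the sketch with the best offline approximation of rank $p$. Since $\operatorname{rank}B_n<l$, we have $\operatorname{err}\ge\lambda_l$ on every drift-free stream. Taking $\Sigma=I$ shows that the ratio is at least $1$.

For $0\le p<l$, put
$$R_p=\sum_{i>p}\lambda_i,\qquad\theta_p=\frac{R_p}{l-p},\qquad\gamma_p=\frac{(p+g-l)_+}{p}\quad(\gamma_0=0).$$
Then $\gamma_p\in[0,1]$ is nondecreasing in $p$, and $e^*=\min_p\max\{\lambda_{p+1},\gamma_p\theta_p\}$. From $R_q\ge R_p-(q-p)\lambda_{p+1}$ we get
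$$\lambda_{p+1}\le\theta_p\quad\Longrightarrow\quad\theta_q\ge\theta_p\ \text{ for }p\le q<l.\tag{3}$$

Let $\theta=\min_p\theta_p$, and let $r_\Sigma$ be the number of eigenvalues exceeding $\theta$. Every $\theta_p$ is at least $\lambda_l$, so $r_\Sigma<l$. Also $\theta=\theta_{r_\Sigma}$, because the quantity $R_p-(l-p)\theta=\operatorname{tr}\Sigma-l\theta-\sum_{i\le p}(\lambda_i-\theta)$ has minimum $0$ and is minimized at $p=r_\Sigma$.

### 2.2 Related works

#### 2.2.1 FD and its parameterized variants

These algorithms insert a row and subtract $\psi_j\delta$ from the $j$th squared singular value. Here $\delta$ is the $l$th squared singular value, and $0\le\psi_1\le\dots\le\psi_l=1$. FD has all $\psi_j=1$. In α-FD the last $\alpha l$ weights are $1$ and the others are $0$. In iSVD only $\psi_l$ is nonzero. β-FD uses
$$\psi_j=\frac{e^{(j-1)\beta/(l-1)}-1}{e^\beta-1}.$$
The SVD step can be computed from the Gram matrix, so all of these, and their fast versions, are $l$-row algorithms.

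The rule with weights $\psi_j$ satisfies (G3) with $g=\sum_j\psi_j$. Condition (G3) restates Properties 1–3 of Desai et al. (2016) and Claims 1–3 of Francis and Raimond (2018). Those papers derive from it a projection bound and the covariance bound $\|E\|_2\le\sum_{i>k}\sigma_i(A)^2/(g-k)$ for $k<g$.

Aamand et al. (2025) reserve some rows for predicted directions and run FD on the residual. They recover a worst-case guarantee at a constant-factor cost in space. Arora et al. (2013) show that iSVD can settle on a wrong subspace even for i.i.d. rows. Price and Xun (2024) obtain spectral guarantees for the top eigenvector in adversarial order by a randomized method, which lies outside our model.

#### 2.2.2 Lower bounds

Woodruff (2014) and Ghashami et al. (2016) show that the space used by FD is optimal for its worst-case bounds, up to constant factors and word size. For frequent items, Demaine et al. (2002) and Bose et al. (2003) prove sharp or nearly sharp bounds for algorithms that hold a fixed number of items and test them for equality. Our model is the matrix analogue of theirs, and Lemma 1 adapts the idea of relabelling items that are not currently held.

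### 2.3 Limitations of previous works

For fixed α and β, the guarantees of FD, α-FD and β-FD differ by constant factors, so the known space bounds do not separate them. Those bounds also say nothing about how a worst-case guarantee restricts the error on a given benign stream. The arguments for items do not transfer directly. An item is either held or dropped, whereas a direction can be held in part, rotated slowly, or mixed into another stored vector.

## 3 Proposed algorithm

This section explains the form of Eq. 2 and describes an algorithm that attains it.

### 3.1 Intuition

Suppose that the sketch holds $p$ principal directions permanently. The remaining mass, $R_p$ per row, passes through $l-p$ rows. The algorithm cannot compare a new row with what it has discarded. As far as it can tell, this mass may lie in only $l-p$ dimensions, in which case its error is $\theta_p$ per row.

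Guarantee (G3) then requires a total loss of $g\theta_p$ per row, of which the tail supplies $(l-p)\theta_p$. The rest must come from the $p$ held directions, and it does least harm when spread evenly. This suggests an attenuation with two levels: $\gamma_p$ on the first $p$ directions and $1$ on the others. The algorithm must also find $p$ and these directions without ever violating (G3).

### 3.2 Two-level FD

If $g=l$, the algorithm is FD. Now let $g<l$, fix $\varepsilon>0$, and define
$$\hat\gamma_p=\min\{1,(1+\varepsilon)\gamma_p\},\qquad e_p=\max\{\lambda_{p+1},\hat\gamma_p\theta_p\},\qquad\bar e=\min_pe_p\le(1+\varepsilon)e^*.$$

The algorithm keeps $M=B^TB$ in factored form, together with a number $\Delta$ such that $0\preceq E\preceq\Delta I$. Both are initially zero. Its *reserve* is $Z=\operatorname{tr}E-g\Delta$, which is computable from $\operatorname{tr}E=\|A\|_F^2-\operatorname{tr}M$.

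An FD step sets $\delta=\lambda_l(M+aa^T)$ and replaces $M$ by the positive part $(M+aa^T-\delta I)_+$. This adds $\delta\Pi$ to $E$, where $\Pi$ is a projector of rank $l$. We add $\delta$ to $\Delta$, so the reserve grows by $(l-g)\delta$.

The algorithm also estimates the spectrum from the row norms. For Gaussian rows, the $j$th cumulant of $|a|^2$ is $2^{j-1}(j-1)!\operatorname{tr}\Sigma^j$. The first $d$ empirical cumulants and Newton's identities therefore estimate the characteristic polynomial of $\Sigma$. The sorted real parts $\hat\lambda$ of the roots of this estimate converge almost surely to $\lambda$.

The run is a sequence of *attempts*. The *type* of an attempt consists of integers $1\le p<l$, $0\le r\le p$ and $T,N,\tau\ge1$, and positive rationals $h,b$. Types are used in a fixed order in which each occurs infinitely often. An attempt that starts after row $s$ has three phases.

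1. **Saving.** Make $\lceil(1+s+\|A_s\|_F^2)^2\rceil$ FD steps. Add $\lambda_{r+1}(M)$ to $\Delta$ and replace $M$ by its best rank-$r$ approximation $M^\circ$. Let $P^\circ$ project onto the range of $M^\circ$.

2. **Searching.** Take the next $p-r$ rows as the columns of $Y$, and set $\Gamma=I$. For each of the following $N$ rows, apply the update of Oja (1982) in the form
$$v=(T/N)\,Y^T(I-P^\circ)a,\qquad Y\leftarrow Y+av^T,\qquad\Gamma\leftarrow\Gamma+vv^T.$$
During this phase $M=M^\circ$, and each row adds $|a|^2$ to $\Delta$. At its end, set $M=L_0:=M^\circ+Y\Gamma^{-1}Y^T$.

3. **Tracking.** Keep $M=L_k+F_k$, with $F_0=0$. Process the $k$th row $a$ of this phase as follows.
   - Write $L_{k-1}+aa^T=\tilde L+y_ky_k^T$, where $\tilde L$ is the best rank-$p$ approximation. Let $Q_k$ project onto the range of $\tilde L$.
   - Insert $y_k$ into $F_{k-1}$ by an FD step of size $l-p$. Thus $F_k=F_{k-1}+y_ky_k^T-\delta_k\Pi_k$, where $\Pi_k$ has rank $l-p$.
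   - Set $L_k=\tilde L-\hat\gamma_p\delta_kQ_k$, and add $\delta_k\|\Pi_k+\hat\gamma_pQ_k\|_2$ to $\Delta$.

Every operation must pass test (a) below. Every tracking state, including $k=0$, must also pass (b)–(d).

- **(a)** $Z\ge0$.
- **(b)** $\lambda_p(L_k)\ge\tau+bk$.
- **(c)** $\sum_{i\le k}|y_i|^2\le\tau+hk$.
- **(d)** $h+b\le R_p+\lambda_p-\lambda_{p+1}$ and $e_p\le(1+\varepsilon)\bar e$, both evaluated at $\hat\lambda$.

An operation that would fail a test is rejected, and the attempt ends. The current row, if still unprocessed, is handled by an FD step. The next attempt starts from the resulting $M$ and $\Delta$.

## 4 Theoretical guarantees

We first prove the lower bound, then analyze two-level FD, and finally deduce the optimal ratio.

### 4.1 The lower bound

Fix an $l$-row algorithm and a drift-free stream. After rescaling both, we may assume $\operatorname{tr}\Sigma=1$.

Let $S_0$ be any subspace of dimension $l-1$. Inductively, choose an $l$-dimensional subspace $T_i$ containing $S_{i-1}$ and $a_i$. Then choose an $(l-1)$-dimensional subspace $S_i\subset T_i$ containing the vectors stored after row $i$. Let $P_i$ project onto $S_i$, and put
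$$\Phi(s,t)=P_tP_{t-1}\cdots P_s,\qquad\varphi(s,t)=\|\Phi(s,t)\|_F^2\in[0,l].$$
Enlarging the interval cannot increase any singular value of $\Phi$.

A *trajectory* on $(s,t]$ is a sequence $x_{s+1},\dots,x_t$ of vectors of norm at most $1$ such that
$$P_ix_{i+1}=P_ix_i\qquad(s<i<t).\tag{4}$$
Its *ends* are $P_sx_{s+1}$ and $P_tx_t$. Its *mass* is $\sum_i\langle a_i,x_i\rangle^2$. The first lemma says that the algorithm cannot tell a trajectory from a fixed direction.

**Lemma 1** *For every trajectory on $(0,n]$ there are an $n\times d$ input $A'$, with sketch $B'$ and error matrix $E'$, and a unit vector $x$ such that*
$$\|A'\|_F=\|A_n\|_F,\qquad\|B'\|_F=\|B_n\|_F,\qquad x^TE'x=\text{mass}-|B_nx_n|^2.$$

*Proof* Since $d>l$, we can replace each $x_i$ by a unit vector with the same projection on $T_i$. This preserves Eq. 4, the mass and $B_nx_n$. Let $H_i$ be the reflection along $x_{i+1}-x_i$, or the identity if this difference is zero. It maps $x_{i+1}$ to $x_i$, and it fixes $S_i$ pointwise by Eq. 4.

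Put $O_1=I$, $O_{i+1}=O_iH_i$ and $a_i'=O_ia_i$. We claim that the vectors stored after $a_i'$ are the images under $O_i$ of those stored after $a_i$. If this holds at step $i$, they are also the images under $O_{i+1}$. The next Gram matrix is then the same in both runs, and the claim follows by induction. Hence $B'=B_nO_n^T$. Since $O_ix_i=x_1$ for all $i$, we can take $x=x_1$. □

We call $A'$ a *twin* of $A_n$. We seek a trajectory of large mass whose final end is small, and we begin with a single block of rows.

**Lemma 2** *Let $1\le p<l$ and $\lambda_{p+1}\le\theta_p$. Let $s<s'<t'<t$, with $t'-s'$ a multiple of $w_0$. Suppose that $\nu>0$ satisfies*
$$\varphi(s,s')+\varphi(t',t)-2\varphi(s,t)\le\nu,\qquad\sigma_p(\Phi(s,s'))^2>2\nu,\tag{5}$$
*and that $\kappa:=5\nu+2\sqrt{5w_0\nu}+5\sqrt\nu\le1$. Then some trajectory on $(s,t]$ has ends of norm at most $\nu^{1/4}$ and mass at least*
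$$(t'-s')(\theta_p-\kappa)-(l+1)w_0\sum_{0\le j<(t'-s')/w_0}\operatorname{dev}(s'+jw_0,w_0).$$

*Proof* **The persistent subspace.** Let $G=\Phi(s,s')\Phi(s,s')^T$ and $H=\Phi(s',t)^T\Phi(s',t)$. Both lie between $0$ and $I$. We have $\operatorname{tr}G=\varphi(s,s')$, $\operatorname{tr}H\le\varphi(t',t)$ and $\operatorname{tr}GH=\varphi(s,t)$. Therefore
$$\operatorname{tr}(G-G^2)+\operatorname{tr}(H-H^2)+\|G-H\|_F^2=\operatorname{tr}(G+H-2GH)\le\nu.$$
Let the $q$ columns of $V$ be orthonormal eigenvectors of $G$ for the eigenvalues above $1/2$. They lie in $S_{s'}$. Any $\mu\in[0,1]$ is within $2\mu(1-\mu)$ of $\{0,1\}$, so $G-VV^T$ has nuclear norm at most $2\nu$. By Eq. 5, $p\le q<l$.

Both $\varphi(s,s')$ and $\varphi(t',t)$ are at most $\varphi(s,t)+\nu$, and $q\le\varphi(s,s')+2\nu$. Hence
$$\|\Phi(s',t)V\|_F^2=\operatorname{tr}(HVV^T)\ge\varphi(s,t)-2\nu\ge\max\{q-5\nu,\ \varphi(t',t)-3\nu\}.\tag{6}$$

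**A random trajectory.** Let $v_i$ and $v_i'$ be unit normals to $S_i$ inside $T_i$ and $T_{i+1}$ respectively. Define isometries $J_i:T_{s'+1}\to T_i$ by
$$J_{s'+1}=I,\qquad J_{i+1}=(P_i\pm v_i'v_i^T)J_i,$$
with independent fair signs. Then $P_iJ_{i+1}=P_iJ_i$, and $V_i:=\mathbb E\,J_iV=\Phi(s',i-1)V$.

Independently, choose a uniform unit vector $z$ in the $(l-q)$-dimensional orthogonal complement of $V$ in $T_{s'+1}$. Put $x_i=J_iz$ for $s'<i\le t'$. Extend backwards by $x_i=P_ix_{i+1}$ and forwards by $x_{i+1}=P_ix_i$. This is a trajectory on $(s,t]$.

**Its ends.** The first end has squared norm $z^TGz\le2\nu$. The second end is $\Phi(t',t)J_{t'}z$. By Jensen's inequality and Eq. 6, its expected squared norm is
$$\frac{\varphi(t',t)-\mathbb E\|\Phi(t',t)J_{t'}V\|_F^2}{l-q}\le\frac{\varphi(t',t)-\|\Phi(s',t)V\|_F^2}{l-q}\le3\nu.$$
By Markov's inequality, the event $\mathcal G$ that both ends have norm at most $\nu^{1/4}$ fails with probability at most $5\sqrt\nu$.

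**Its mass.** For $s'<i\le t'$, we have $a_i\in T_i$ and $\mathbb E\|J_iV-V_i\|_F^2=q-\|V_i\|_F^2\le5\nu$. Thus
$$(l-q)\,\mathbb E\langle a_i,x_i\rangle^2=|a_i|^2-\mathbb E|(J_iV)^Ta_i|^2\ge(1-5\nu)|a_i|^2-|V_i^Ta_i|^2.$$
Since $V_{i+1}=P_iV_i$, Pythagoras' theorem and Eq. 6 give $\sum_i\|V_{i+1}-V_i\|_F^2\le5\nu$.

Cut $(s',t']$ into windows of $w_0$ rows. If $j$ is the first index of the window containing $i$, then $\|V_i-V_j\|_F\le\sqrt{5w_0\nu}$. Both matrices have spectral norm at most $1$, so
$$\mathbb E\big[\langle a_i,x_i\rangle^2\mathbf 1_{\mathcal G}\big]\ge\frac{|a_i|^2-|V_j^Ta_i|^2}{l-q}-\kappa|a_i|^2.$$
We have $\operatorname{tr}(V_j^T\Sigma V_j)\le\lambda_1+\dots+\lambda_q$. The sum over the window is therefore at least $w_0\big(\theta_q-\kappa-(l+1)\operatorname{dev}(j-1,w_0)\big)$, and $\theta_q\ge\theta_p$ by Eq. 3.

Add these bounds over the windows. If the total is positive, some outcome in $\mathcal G$ has at least that mass. Otherwise the zero trajectory suffices. □

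The small ends of many blocks could accumulate. We prevent this with the linear dependence method of Bárány and Grinberg (1981).

**Lemma 3** *Suppose that consecutive blocks $(s_j,s_{j+1}]$ inside $(0,n]$ carry trajectories with masses $m_j$ and ends of norm at most $\rho$. Then some trajectory on $(0,n]$ has $|P_nx_n|\le4l\rho$ and mass at least $\sum_jm_j-16l\rho\|A_n\|_F^2$.*

*Proof* On block $j$, written $(s,t]$, put $z^j_i=x_i-\Phi(s,i-1)x_{s+1}$. This moves each vector by at most $\rho$ and makes the first end zero. Put $z^j_i=0$ for $i\le s$, and $z^j_{i+1}=P_iz^j_i$ for $i\ge t$. The sequence $z^j$ satisfies Eq. 4 at every index, and $|z^j_i|\le2\rho$ for $i>t$.

At stage $j$ we maintain weights $c_1,\dots,c_j\in[-1,1]$, at most $l-1$ of which lie in $(-1,1)$, such that
$$\sum_{k\le j}c_kz^k_i=0\quad\text{for all }i>s_{j+1}.$$
It suffices to check this at $i=s_{j+1}+1$, where all the vectors lie in the $(l-1)$-dimensional space $S_{s_{j+1}}$.

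Each new block enters with weight $0$. If $l$ weights are then in $(-1,1)$, their vectors are linearly dependent. Move these weights along a dependence until one reaches $\pm1$. Weights equal to $\pm1$ are never changed. After the last stage, round the remaining weights to signs.

The first $j$ final signs differ from the weights of stage $j$ in at most $l-1$ places. After time $s_{j+1}$, the first $j$ blocks therefore contribute a vector of norm at most $4(l-1)\rho$ to $z_i:=\sum_k\pm z^k_i$. So $z_i$ is within $4l\rho$ of $\pm x_i$ on each block, and of $0$ elsewhere. Also $|P_nz_n|=|z_{n+1}|\le4l\rho$.

Dividing by $1+4l\rho$ gives a trajectory within $8l\rho$ of $\pm x_i$. Each term of the mass changes by at most $16l\rho|a_i|^2$. □

**Lemma 4** *Given $l$, $\eta\in(0,1)$, $c>0$ and $w_0$, there is an integer $w^*$, depending only on these, with the following property. Suppose that the algorithm satisfies (G1), that $1\le p<l$ and $\lambda_{p+1}\le\theta_p$, and that*
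$$D(w_0)\le\eta/(l+1),\qquad\sigma_p(\Phi(s,s+w^*))\ge c\ \text{ for all large }s.$$
*Then for all large $n$, some twin of $A_n$ has $\|E'\|_2\ge(\theta_p-6\eta)n$.*

*Proof* We may assume $\eta<\theta_p\le1$. Choose $\nu>0$ with $2\nu<c^2$, $\kappa\le\eta$ and $16l\nu^{1/4}\le\eta$. Choose integers $K>2/\eta$ and $N\ge2l/(\nu\eta)$. Put $w_j=K^jw_0$ and $w^*=w_N$.

For each $n$, the averages $\frac1n\sum_{s<n}\varphi(s,s+w_j)$ lie in $[0,l]$ and are nonincreasing in $j$. For some $j<N$, the averages at $w=w_j$ and $W=w_{j+1}$ thus differ by at most $l/N$.

For $0\le s\le n-W$, take $s'=s+w$, $t=s+W$ and $t'=t-w$. The first expression in Eq. 5 is nonnegative, and its sum over $s$ is at most $2nl/N+lW$. The second condition in Eq. 5 holds for all large $s$. Hence Lemma 2 applies for at least $(1-\eta-o(1))n$ values of $s$. Give the other blocks the zero trajectory. The masses sum to at least
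$$n\big[(1-\eta)(W-2w)(\theta_p-\eta)-(l+1)W D(w_0)-o(1)\big]\ge nW(\theta_p-4\eta-o(1)).$$

Some residue class of $s$ modulo $W$ carries at least a $1/W$ share of this sum, and its blocks are consecutive. Lemma 3 joins them into a trajectory of mass at least $(\theta_p-5\eta-o(1))n$, with $|P_nx_n|\le\eta/4$. By (G1), $\|B_n\|_2^2\le2\|A_n\|_F^2$, so $|B_nx_n|^2\le\eta n/4$ for large $n$. Now apply Lemma 1. □

**Lemma 5** *Let $1\le p<l$, $\lambda_{p+1}\le\theta_p$ and $\operatorname{err}<\lambda_p$. Under (G2), $g\theta_p\le\operatorname{tr}\Sigma$. Under (G3), $g\theta_p\le\liminf_n\operatorname{tr}E_n/n$.*

*Proof* For a unit vector $z\in S_n$, the vectors $x_i=\Phi(i,n)^Tz$ form a trajectory with nondecreasing norms. Its twin has $E'\succeq0$. So for each fixed $w$,
$$|B_nz|^2\le\sum_i\langle a_i,x_i\rangle^2\le\|A_n\|_F^2\,|\Phi(n-w,n)^Tz|^2+\sum_{n-w<i\le n}|a_i|^2.$$
The last sum is $o(n)$. By Weyl's inequality, the left side is at least $(\lambda_p-\operatorname{err}-o(1))n$ for all unit $z$ in a $p$-dimensional subspace of $S_n$. Hence $\sigma_p(\Phi(n-w,n))^2\ge(\lambda_p-\operatorname{err})/2$ for all large $n$.

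This bound does not depend on $w$, so Lemma 4 applies for every $\eta$, with a suitable $w_0$. The resulting twins have $\|A'\|_F=\|A_n\|_F$ and $\operatorname{tr}E'=\operatorname{tr}E_n$. Apply the guarantee to them and let $\eta\to0$. □

**Theorem 1** *Every $l$-row algorithm satisfying (G3) has $\operatorname{err}\ge e^*(\Sigma)$ on every drift-free stream with covariance $\Sigma$.*

*Proof* Let $e=\operatorname{err}$, and let $p$ be the number of eigenvalues exceeding $e$. Then $p<l$ and $\lambda_{p+1}\le e$. It suffices to show $\gamma_p\theta_p\le e$.

Suppose not. Then $p\ge1$ and $\theta_p>\lambda_{p+1}$, so Lemma 5 applies. Weyl's inequality gives $\|B_n\|_F^2\ge n\sum_{i\le p}(\lambda_i-e)-o(n)$. Therefore
$$g\theta_p\le R_p+pe=(l-p)\theta_p+pe.$$
This says that $\gamma_p\theta_p\le e$, a contradiction. □

### 4.2 The matching upper bound

In this subsection the stream is Gaussian, and rows are numbered from the start of the phase under study. Implied constants may depend on $\Sigma,l,g,\varepsilon$ and $b$.

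**Lemma 6** *Run FD for $n$ rows from a matrix $M_0\succeq0$ of rank below $l$, with $\operatorname{tr}M_0\le\sqrt n$. Put $\Delta_t=\sum_{i\le t}\delta_i$. Then $\Delta_n/n\to\theta$ and $M_n/n\to(\Sigma-\theta I)_+$ in probability, uniformly in $M_0$.*

*Proof* Put $\bar M_0=0$ and $\bar M_t=(\bar M_{t-1}+\Sigma-\delta_tI)_+$, using the same $\delta_t$. Taking the positive part is a projection onto a convex set, so
$$\|M_t-\bar M_t\|_F\le\|M_{t-1}-\bar M_{t-1}+a_ta_t^T-\Sigma\|_F.$$
Squaring and taking expectations gives $\mathbb E\|M_n-\bar M_n\|_F^2=O(n)$. In an eigenbasis of $\Sigma$, the matrix $\bar M_n$ is diagonal, with entries
$$\mu_i=\max_{0\le t\le n}\big[\lambda_i(n-t)-\Delta_n+\Delta_t\big].$$

We have $\sum_{i\le t}\delta_i\Pi_i\preceq M_0+A_t^TA_t$. Take the trace over the last $d-r_\Sigma$ eigenvectors of $\Sigma$, on which each $\Pi_i$ has trace at least $l-r_\Sigma$. This gives $\Delta_t\le\theta t+o(n)$, uniformly in $t\le n$. Thus
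$$(\lambda_in-\Delta_n)_+\le\mu_i\le n\max\{\lambda_i,\theta\}-\Delta_n+o(n).$$
Since $\operatorname{rank}M_n<l$ and $\sum_{i<l}\max\{\lambda_i,\theta\}=\operatorname{tr}\Sigma-\theta$,
$$n\operatorname{tr}\Sigma-l\Delta_n=\operatorname{tr}M_n+o(n)\le n(\operatorname{tr}\Sigma-\theta)-(l-1)\Delta_n+o(n).$$
So $\Delta_n\ge\theta n-o(n)$, and both limits follow. □

For the tracking phase, write $Q^\perp=I-Q$ and $f_k=\operatorname{tr}(Q_k\Sigma)$. Let $K\le\infty$ be the index of the first rejected step. Quantities with index $K$ denote the proposed values, and all sums below stop at $K$.

**Lemma 7** *Condition on the past at an accepted start of the tracking phase.*

1. *For $k\le K$,*
$$f_k=f_0+2\sum_{0\le i<k}\|Q_i^\perp\Sigma(L_i^\dagger)^{1/2}\|_F^2+\xi_k,$$
*where $\xi_k$ converges almost surely and $\mathbb E\sup_k|\xi_k|=O(\tau^{-1/2})$.*
2. *The sums $\sum_{i\le k}(y_iy_i^T-Q_{i-1}^\perp\Sigma Q_{i-1}^\perp)$ and $\sum_{i\le k}(a_ia_i^T-\Sigma)$ are almost surely $o(k)$. For each $\eta>0$, with probability at least $0.9$, their norms are at most $\eta k+C_\eta$ for all $k\le K$. Here $C_\eta$ depends neither on $\tau$ nor on the past.*

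*Proof* Consider one step from $(L,Q)$ with row $a$, producing $Q'$ and $y$. Put $a_\perp=Q^\perp a$, $X=a_\perp a^TL^\dagger$ and $\chi=|a|^2/\lambda_p(L)$. We claim that, with absolute constants,
$$Q'-Q=X+X^T+O(\chi^2),\qquad yy^T=a_\perp a_\perp^T+O(\chi|a|^2).\tag{7}$$
Since $|y|\le|a_\perp|$ and $\|X\|_2\le\chi$, this is immediate if $a_\perp=0$ or $\chi\ge1/4$.

Otherwise, the discarded eigenvalue $\mu=|y|^2$ lies in $(0,\lambda_p(L)/4)$. Its unit eigenvector $v$ is proportional to $(L-\mu I)^{-1}a$, and $1+a^T(L-\mu I)^{-1}a=0$. The latter equation gives $|a_\perp|^2/\mu=1+O(\chi)$. Hence, up to sign,
$$v=a_\perp/|a_\perp|-|a_\perp|L^\dagger a+O(\chi^2).$$
Substitution into $Q'=Q+a_\perp a_\perp^T/|a_\perp|^2-vv^T$ and $yy^T=\mu vv^T$ proves Eq. 7.

The conditional mean of $\operatorname{tr}(X\Sigma)$ is $\|Q^\perp\Sigma(L^\dagger)^{1/2}\|_F^2$. By test (b), its conditional variance and the conditional mean of $\chi^2$ at step $i+1$ are $O((\tau+bi)^{-2})$. These bounds sum to $O(1/\tau)$. So $\xi_k$ is a martingale of variance $O(1/\tau)$ plus a series whose absolute sum has mean $O(1/\tau)$. Part 1 follows from Doob's inequality and martingale convergence.

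Each sum in part 2 is a martingale whose increments have uniformly bounded second moments, plus a remainder. By Eq. 7, the remainder is $O\big(\sum_{i\le k}|a_i|^4/(1+b(i-1))\big)$. This bound is almost surely $o(k)$ and involves neither $\tau$ nor the past. By Doob's inequality, the norm of the martingale exceeds $\eta2^j$ before time $2^{j+1}$ with probability $O(\eta^{-2}2^{-j})$. These probabilities are summable, and part 2 follows. □

**Lemma 8** *Almost surely, if an attempt never ends, then $\operatorname{err}\le(1+\varepsilon)\bar e$.*

*Proof* Since $\hat\lambda\to\lambda$, the inequalities of test (d) hold at the true spectrum. As $f_k$ is bounded, the series in Lemma 7(1) converges, and so does $f_k$. Since $\|L_k\|_2=O(k)$ and $\sum1/k$ diverges, $\liminf\|Q_k^\perp\Sigma Q_k\|_F=0$. Some limit point of $Q_k$ therefore commutes with $\Sigma$, and $\lim f_k$ is a sum of $p$ eigenvalues.

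Test (c) and Lemma 7(2) give
$$R_p\le\operatorname{tr}\Sigma-\lim f_k\le h<R_p+\lambda_p-\lambda_{p+1}.$$
This forces $\lambda_p>\lambda_{p+1}$ and $\lim f_k=\lambda_1+\dots+\lambda_p$. So $Q_k$ converges to the projector $Q_*$ onto the top $p$ eigenvectors.

We have $\sum_{i\le k}\delta_i\Pi_i\preceq\sum_{i\le k}y_iy_i^T=kQ_*^\perp\Sigma Q_*^\perp+o(k)$. Taking traces gives $\sum_{i\le k}\delta_i\le k\theta_p+o(k)$. The error accumulated during tracking is thus
$$\sum_{i\le k}\delta_i(\Pi_i+\hat\gamma_pQ_i)\preceq k\big(Q_*^\perp\Sigma Q_*^\perp+\hat\gamma_p\theta_pQ_*\big)+o(k)I.$$
Hence $\operatorname{err}\le e_p\le(1+\varepsilon)\bar e$. □

**Lemma 9** *If $g<l$ and $\bar e<\lambda_1$, then almost surely some attempt never ends.*

*Proof* **Choice of type.** Let $r=r_\Sigma$, and let $p\ge1$ be the smallest minimizer of $e_p$. We have $e_r\le\theta<e_j$ for $j<r$, so $p\ge r$.

We claim that $\lambda_p>e_p$. If $p=r$, then $\lambda_p>\theta\ge e_p$. If $p>r$, then $\lambda_p\le\theta\le\theta_{p-1}$, so Eq. 3 gives $\hat\gamma_{p-1}\theta_{p-1}\le\hat\gamma_p\theta_p$. The claim then follows from $e_{p-1}>e_p$.

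We can therefore choose positive rationals $h,b$ with
$$R_p<h,\qquad h+b<R_p+\lambda_p-\lambda_{p+1},\qquad b<\lambda_p-\hat\gamma_p\theta_p.$$
For these values, test (d) almost surely passes from some time on. Let $Q_*$ be the projector onto the top $p$ eigenvectors, and put $f_*=\operatorname{tr}(Q_*\Sigma)$. We next choose a small $\eta$, and then large $\tau$, $T$ and $N$, in this order.

**Tracking from a good start.** Put $\eta'=\eta^2(\lambda_p-\lambda_{p+1})/2$. Suppose that tracking starts with
$$f_0\ge f_*-\eta',\qquad\lambda_p(L_0)\ge4\tau,\qquad Z\ge\tau.\tag{8}$$
For large $\tau$, with probability at least $0.8$, we have $\sup|\xi_k|\le\eta'$ and the bounds of Lemma 7(2) hold. Work on this event, with $k\le K$, and write $\omega=\eta k+C_\eta$.

Since $(\lambda_p-\lambda_{p+1})\|Q_k-Q_*\|_2^2\le f_*-f_k\le2\eta'$, we get $\|Q_k-Q_*\|_2\le\eta$. As $Q_ky_k=0$, it follows that $|Q_*y_k|\le\eta|y_k|$. Moreover,
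$$\sum_{i\le k}y_iy_i^T=kQ_*^\perp\Sigma Q_*^\perp+O(\omega),\qquad U:=\sum_{i\le k}|y_i|^2=kR_p+O(\omega).\tag{9}$$
Now $\sum\delta_i\Pi_i=\sum y_iy_i^T-F_k$, where $F_k\succeq0$ has rank below $l-p$. Taking norms for the lower bound and traces for the upper bound gives
$$k\lambda_l-O(\omega)\le\sum_{i\le k}\delta_i\le\frac U{l-p}=k\theta_p+O(\omega).$$
We also have $L_k=L_0+\sum_{i\le k}(a_ia_i^T-y_iy_i^T-\hat\gamma_p\delta_iQ_i)$. Evaluating this on unit vectors in the range of $Q_*$ gives
$$\lambda_p(L_k)\ge4\tau(1-\eta^2)+k(\lambda_p-\hat\gamma_p\theta_p)-O(\omega).\tag{10}$$

If $\hat\gamma_p=0$, then $l-p\ge g$ and the reserve never decreases. Otherwise $\zeta:=l-p+p\hat\gamma_p-g>0$. In that case we use
$$\|\Pi_i+\hat\gamma_pQ_i\|_2\le1+\|\Pi_iQ_i\|_2\le1+\eta+\|\Pi_iQ_*\|_2.$$
By the Cauchy–Schwarz inequality and $\sum\delta_i\Pi_i\preceq\sum y_iy_i^T$,
$$\sum\delta_i\|\Pi_iQ_*\|_2\le\Big(\sum\delta_i\Big)^{1/2}\Big(\sum|Q_*y_i|^2\Big)^{1/2}\le\eta U.$$
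Hence
$$Z\ge\tau+\zeta\sum_{i\le k}\delta_i-2g\eta U\ge\tau+\zeta\lambda_lk-O(\omega).\tag{11}$$
Take $\eta$ small, and $\tau$ large compared with $C_\eta$. Then Eqs. 9–11 show that tests (a)–(c) pass for every $k\le K$.

**Reaching a good start.** Let $n$ be the length of the saving phase. By Lemma 6, the following hold in probability as $n\to\infty$. The matrix $M^\circ/n$ tends to $(\Sigma-\theta I)_+$. The projector $P^\circ$ tends to the projector $P$ onto the top $r$ eigenvectors. The reserve after truncation is at least $(l-g)\theta n-o(n)$. The searching phase lowers the reserve by at most $g$ times the sum of its squared row norms, and the distribution of that sum does not depend on $n$.

For fixed $T$ and $N$, the pair $(Y,\Gamma)$ depends continuously on $P^\circ$, so we may replace $P^\circ$ by $P$. Then $Y$ is its initial value $Y_0$ multiplied by $N$ independent matrices $I+(T/N)aa^T(I-P)$. This product has mean $(I+(T/N)\Sigma(I-P))^N$. For fixed $T$, its variance and $\mathbb E\operatorname{tr}(\Gamma-I)$ are $O(1/N)$. Thus, in probability as $N\to\infty$,
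$$Y\to e^{T\Sigma(I-P)}Y_0,\qquad\Gamma\to I.$$

If $p>r$, the block of $Y_0$ in the eigendirections $r+1,\dots,p$ is almost surely invertible. Since $\lambda_p>\lambda_{p+1}>0$, the range of $e^{T\Sigma(I-P)}Y_0$ tends to the span of these directions as $T\to\infty$, and its least singular value tends to infinity. If $p=r$, then simply $L_0=M^\circ$. In both cases we can fix $T$ and $N$ so that, for all large $n$, the attempt reaches Eq. 8 with probability at least $0.8$.

**Repeated attempts.** Given the past, every sufficiently late attempt of this type is ended by (a)–(c) with probability at most $1/2$. If every attempt ended, then almost surely all but finitely many attempts of this type would be ended by (a)–(c). That event has probability zero. □

**Theorem 2** *For every $\varepsilon>0$ there is an $l$-row algorithm, depending only on $d,l,g,\varepsilon$, that satisfies (G3) and has $\operatorname{err}\le(1+\varepsilon)e^*(\Sigma)$ almost surely on every Gaussian stream.*

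*Proof* If $g=l$, the bounds for FD in Sect. 2.2.1 give $\operatorname{err}\le\min\{\lambda_1,\theta\}\le e^*$.

Let $g<l$. Two-level FD stores at most $l-1$ vectors in each phase, and all its coefficients are computable from Gram matrices. In the searching phase, $Y=\tilde A^TC$ and $\Gamma=C^TC$, where $\tilde A$ holds the rows of that phase and $C$ is a matrix of coefficients. So $Y\Gamma^{-1}Y^T\preceq\tilde A^T\tilde A$, and this phase preserves $0\preceq E\preceq\Delta I$. Every other operation adds a positive semidefinite matrix to $E$ and adds its norm to $\Delta$. Test (b) keeps $M\succeq0$, and FD steps never lower the reserve. Test (a) therefore ensures (G3) on every input.

If $\bar e=\lambda_1$, then $\operatorname{err}\le\bar e$ because $0\preceq E\preceq A^TA$. Otherwise Lemmas 8 and 9 apply. In both cases $\operatorname{err}\le(1+\varepsilon)^2e^*$, and it remains to rescale $\varepsilon$. □

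### 4.3 The optimal ratio

**Theorem 3** *Let $1\le p<l$. The infimum of the $p$-ratio over $l$-row algorithms satisfying (G2) is*
$$C^*=\max\Big\{1,\ \frac{(p+g-l)(d-p)}{p(l-p)}\Big\}.$$
*The infimum under (G3) is the same.*

*Proof* Since $R_p\le(d-p)\lambda_{p+1}$, we have $e^*\le C^*\lambda_{p+1}$. Theorem 2 gives the upper bound.

For the lower bound we may assume $C^*>1$. Let $1<\lambda<C^*$, and let $\Sigma$ have $p$ eigenvalues equal to $\lambda$ and the others equal to $1$. Then $\theta_p=(d-p)/(l-p)\ge\lambda_{p+1}$. If $\operatorname{err}<\lambda$, Lemma 5 gives $g\theta_p\le p\lambda+(l-p)\theta_p$, which says that $\lambda\ge C^*$. Hence $\operatorname{err}\ge\lambda$ almost surely. Let $\lambda\to C^*$. □

**Theorem 4** *Let $1\le p<l$ and $p+g>l$. There is $c_0>0$, independent of $d$, such that every $l$-row algorithm satisfying (G1) has $p$-ratio at least $c_0d$.*

*Proof* The ratio is at least $1$, so we may take $d$ large. Choose $\lambda>0$ with $g(1-p\lambda)>l-p$. Let $\Sigma$ have $p$ eigenvalues equal to $\lambda$ and the others equal to $(1-p\lambda)/(d-p)$. Then $\operatorname{tr}\Sigma=1$, $\lambda_{p+1}\le\theta_p$, and $\theta_p=(1-p\lambda)/(l-p)>1/g$.

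Choose $\eta>0$ with $\theta_p-6\eta>1/g$, and use Eq. 1 to choose $w_0$ with $D(w_0)\le\eta/(l+1)$. Take $w^*$ from Lemma 4 with $c=1/2$, and put $e=\lambda/(4(w^*+1)^2)$. None of these choices depends on $d$.

Suppose that $\operatorname{err}<e$. For large $n$, every $z\perp S_n$ has $B_nz=0$ and hence $z^T\Sigma z\le e|z|^2$. Take $z=(I-P_n)u$, where $u$ is a unit vector in the top eigenspace. Then
$$\lambda|z|^4=\lambda\langle u,z\rangle^2\le z^T\Sigma z\le e|z|^2,$$
so $|u-P_nu|\le1/(2(w^*+1))$. Telescoping gives $|\Phi(s,s+w^*)u-u|\le1/2$ for all large $s$ and all such $u$. Thus $\sigma_p(\Phi(s,s+w^*))\ge1/2$, and Lemma 4 produces a twin that violates (G1).

Therefore $\operatorname{err}\ge e\ge e(d-p)\lambda_{p+1}$ almost surely. □

## 5 Comparison with β-FD

This section measures the distance between a fixed attenuation function and the optimum.

**Proposition 1** *For $1\le p<l$, the rule with weights $\psi_j$ and $g=\sum_j\psi_j$ has $p$-ratio at least $\psi_p(d-l+1)/g$.*

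*Proof* Suppose that the ratio $C$ is finite. Let $\Sigma$ have eigenvalues $p\Lambda,(p-1)\Lambda,\dots,\Lambda,1,\dots,1$, with $\Lambda$ large, and let $u$ be its $p$th eigenvector. Since $E_n\succeq0$ and $\operatorname{rank}B_n<l$,
$$g\sum_{i\le n}\delta_i=\operatorname{tr}E_n\ge(d-l+1-o(1))n.$$
The matrix diagonalized at step $i$ is $A_i^TA_i-E_{i-1}$. After division by $i$, it is within $C+o(1)$ of $\Sigma$. By the Davis–Kahan theorem, its $p$th eigenvector is eventually within $O(C/\Lambda)$ of $\pm u$. Hence
$$u^TE_nu\ge(1-O(C/\Lambda))\,\psi_p\sum_{i\le n}\delta_i-o(n).$$
The left side is at most $(C+o(1))n$. Let $n\to\infty$ and then $\Lambda\to\infty$. □

Two inferences follow.

- β-FD has $\psi_p>0$ for every $p\ge2$, so its ratio grows at least linearly in $d$ even where the optimum is $1$. For example, take $l=100$, $d=500$, $p=95$ and the recommended $\beta=28$. Then $g\approx4.06$, and the ratio of β-FD is at least $24$. The same guarantee is compatible with ratio $1+\varepsilon$, and ratio $24$ is compatible with $g=33$.
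- α-FD leaves $p=(1-\alpha)l$ singular values untouched and has $g=\alpha l$, so its division of the rows lies on the line $p+g=l$. By Theorem 4, no $l$-row algorithm with a larger $g$ has a $p$-ratio independent of $d$. We do not claim that α-FD itself attains ratio $1$.

## 6 Conclusion

For deterministic $l$-row algorithms, accuracy on drift-free data and protection against drift compete for the same rows. A long-run error within a dimension-free factor of $\lambda_{p+1}$ on Gaussian streams is compatible with the worst-case bound $\|A\|_F^2/g$ exactly when $p+g\le l$. Under the guarantee proved for β-FD, Eq. 2 gives the optimal long-run error for each Gaussian covariance, and an attenuation with two levels approaches it.

Three questions remain open: the optimal error for each covariance under (G2) alone, the exact ratio under (G1) when $p+g>l$, and the number of rows of data needed to approach the optimum.

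## References

Aamand A, Chen JY, Gollapudi S, Silwal S, Wu H (2025) Learning-augmented frequent directions. In: ICLR. arXiv:2503.00937

Arora R, Cotter A, Srebro N (2013) Stochastic optimization of PCA with capped MSG. In: NIPS. arXiv:1307.1674

Bárány I, Grinberg VS (1981) On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl 41:1–9

Bose P, Kranakis E, Morin P, Tang Y (2003) Bounds for frequency estimation of packet streams. In: SIROCCO

Demaine ED, López-Ortiz A, Munro JI (2002) Frequency estimation of internet packet streams with limited space. In: European symposium on algorithms

Desai A, Ghashami M, Phillips JM (2016) Improved practical matrix sketching with guarantees. IEEE Trans Knowl Data Eng 28(7):1678–1690

Francis DP, Raimond K (2018) An improvement of the parameterized frequent directions algorithm. Data Min Knowl Disc 32:453–482

Ghashami M, Desai A, Phillips JM (2014) Improved practical matrix sketching with guarantees. In: European symposium on algorithms, pp 467–479

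Ghashami M, Liberty E, Phillips JM, Woodruff DP (2016) Frequent directions: simple and deterministic matrix sketching. SIAM J Comput 45(5):1762–1792

Liberty E (2013) Simple and deterministic matrix sketching. In: ACM SIGKDD, pp 581–588

Oja E (1982) Simplified neuron model as a principal component analyzer. J Math Biol 15:267–273

Price E, Xun Z (2024) Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332

Woodruff DP (2014) Low rank approximation lower bounds in row-update streams. In: NIPS
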